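# The cost of improving on independent sampling with a reversible Markov chain

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Peskun (1973) showed that a reversible Markov chain is asymptotically at least as precise as independent sampling, for every function, exactly when its only positive eigenvalue is 1. Such a chain can reduce the variance by a factor $(1-r)/(1+r)$ throughout a $d$-dimensional space of functions with mean zero only if $r\le 1/d$. We determine what a larger gain must cost on some other function. The cost is measured by $\Lambda(d,r)$, the infimum of the positive part of the second eigenvalue over all finite reversible chains which achieve the gain. A lower bound, involving neither the stationary distribution nor the number of states, is obtained from the theory of spherical codes. Chains which come close to it are constructed by Gaussian quadrature. If $rd\to\infty$ and $r^2d\to0$, then $\log(1/\Lambda)\sim\log(rd)/(2r^2d)$. If $d\to\infty$ and $r\sqrt d\to c$, where $1/c$ lies strictly between the largest zeros of the Hermite polynomials of degrees $L$ and $L+1$, then $\Lambda$ has exact order $d^{-L}$. For one given function, the best reversible chain which loses on no function is also found.

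*Some key words:* Antithetic sampling; Asymptotic variance; Gaussian quadrature; Reversible Markov chain; Spherical code.

## 1. INTRODUCTION

Let $\pi$ be a positive distribution on the states $0,\ldots,S$, and let $E$ denote expectation under $\pi$. In the method of Hastings (1970), $E(f)$ is estimated by averaging $f$ along an irreducible Markov chain whose transition matrix $P$ is reversible, so that $\pi_ip_{ij}=\pi_jp_{ji}$. Every such $P$ arises from the Metropolis acceptance rule, since $P$ may itself be taken as the proposal matrix. We write $v(f,\pi,P)$ for the asymptotic variance of the estimate. Independent sampling corresponds to the matrix $A$ with all rows equal to $\pi$.

Peskun (1973, §2·3) raised the possibility of choosing the proposal so as to improve on independent sampling. Let $\lambda_1\ge\cdots\ge\lambda_S$ be the eigenvalues of $P$ other than 1. He proved that $v(f,\pi,P)\le v(f,\pi,A)$ for all $f$ if and only if $\lambda_1\le0$, and he tested this condition by computing the trace of $P$. Neal & Rosenthal (2025) give a recent account of the criterion and of trace arguments. Green & Han (1992) discuss the use of negative eigenvalues to reduce variance, and Frigessi, Hwang & Younes (1992) find the least value of $\lambda_1$ for a given $\pi$.

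Suppose that $d$ expectations are wanted, and that the variance of every linear combination is to be at most $(1-r)/(1+r)$ times its value under independent sampling. This requires $d$ eigenvalues not exceeding $-r$. The variance of the least favourable function is multiplied by $(1+\lambda_1)/(1-\lambda_1)$. As the trace is nonnegative,

$$(S-d)\lambda_1\ge rd-1. \tag{1}$$

Some loss is therefore unavoidable when $r>1/d$, but (1) says almost nothing about its size when there are many states.

The closest earlier work known to us that is free of $S$ is that of Buhai, Hua, Steurer & Vári-Kakas (2025) on graph spectra. They show that many eigenvalues below $-r$ force positive eigenvalues of order at least $r^2$. Their tensor square argument can be made to give $\lambda_1\ge(r^2d-1)/(d-1)$ for $r>d^{-1/2}$, but it gives no positive bound for smaller $r$.

Our purpose is to find the least loss $\Lambda$ in the remaining range $1/d<r\le d^{-1/2}$. Bounds valid for each $d\ge3$ are proved in §§2·3 and 2·4. Their consequences for $d\to\infty$ are the middle three rows of the following table, in which $z_L$ is the largest zero of the Hermite polynomial of degree $L$ for the standard normal weight.

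| Gain | Least loss |
|---|---|
| $r\le1/d$ | $\Lambda=0$ |
| $rd\to K_0\in(1,\infty)$ | $\log(1/\Lambda)$ has exact order $d$ |
| $rd\to\infty$, $r^2d\to0$ | $\log(1/\Lambda)\sim\log(rd)/(2r^2d)$ |
| $r\sqrt d\to c$, $z_L<1/c<z_{L+1}$ | $\Lambda$ has exact order $d^{-L}$ |
| $r^2d\to\infty$ | $\Lambda\sim r^2$ |

Thus the limit $r\le1/d$ imposed by Peskun's criterion is very unstable. A loss of $d^{-L}$, for any fixed $L$, already permits a gain of order $d^{-1/2}$. In §3 we return to a fixed $\pi$ and $f$, and find the greatest gain which the criterion itself allows.

## 2. THE LEAST LOSS FOR A GIVEN GAIN

### 2·1. *Variances and eigenvalues*

Let $\psi_1,\ldots,\psi_S$ be eigenfunctions for $\lambda_1,\ldots,\lambda_S$, orthonormal under $\pi$. They have mean zero, and

$$\frac{p_{ij}}{\pi_j}=1+\sum_{k=1}^S\lambda_k\psi_k(i)\psi_k(j),\qquad v(f,\pi,P)=\sum_{k=1}^S\frac{1+\lambda_k}{1-\lambda_k}\{E(f\psi_k)\}^2; \tag{2}$$

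see Neal & Rosenthal (2025, Proposition 2). The maximum of $v(f,\pi,P)/v(f,\pi,A)$ is thus $(1+\lambda_1)/(1-\lambda_1)$. By the minimax principle, the ratio is at most $(1-r)/(1+r)$ on some $d$-dimensional space of functions with mean zero if and only if $\lambda_{S-d+1}\le-r$.

DEFINITION 2·1·1. *Let $d\ge3$ and $0<r<1$. A finite irreducible reversible chain is of type $(d,r)$ if at least $d$ of its eigenvalues are at most $-r$. The least loss $\Lambda(d,r)$ is the infimum of $\max(\lambda_1,0)$ over all such chains, with $S$ and $\pi$ unrestricted.*

Throughout §2 we put $K=rd$. For a chain of type $(d,r)$, let $\lambda=\max(\lambda_1,0)$, and let $g_i\in\mathbb R^d$ be the vector of values of the last $d$ eigenfunctions at state $i$. Then $\sum\pi_ig_ig_i^T$ is the identity matrix, and $\sum\pi_i|g_i|^2=d$.

We first dispose of the two outer rows of the table. The lower bound here is a form of the argument of Buhai *et al.* (2025).

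THEOREM 2·1·1. *If $r\le1/d$, then $\Lambda(d,r)=0$. For every $r$,*

$$\frac{r^2d-1}{d-1}\le\Lambda(d,r)\le r^2.$$

*Proof.* The chain on $d+1$ states which moves to a uniformly chosen different state has $d$ eigenvalues equal to $-1/d$. This proves the first assertion. The chain on $\{-1,1\}^d$ which changes each sign independently with probability $\frac12(1+r)$ has eigenvalues $(-r)^k$ with multiplicities $\binom dk$. This proves the upper bound.

For the lower bound, put $H_i=g_ig_i^T/|g_i|$. If $g_i=0$, take $H_i=0$ and omit the corresponding fractions below. Since $rd\le-\sum\pi_ip_{ij}\,g_i\cdot g_j$, the Cauchy–Schwarz inequality gives

$$r^2d^2\le\Big(\sum_{i,j}\pi_ip_{ij}|g_i||g_j|\Big)\Big\{\sum_{i,j}\pi_ip_{ij}\operatorname{tr}(H_iH_j)\Big\}.$$

The first factor is at most $d$. By (2), applied to each entry of $H$, the second is at most $\lambda d+(1-\lambda)\operatorname{tr}\{(EH)^2\}$. The inequality $2/(|g_i||g_j|)\le|g_i|^{-2}+|g_j|^{-2}$ shows that

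$$\operatorname{tr}\{(EH)^2\}=\sum_{i,j}\pi_i\pi_j\frac{(g_i\cdot g_j)^2}{|g_i||g_j|}\le\sum_{i,j}\pi_i\pi_j\frac{(g_i\cdot g_j)^2}{|g_i|^2}\le1.$$

Hence $r^2d\le\lambda d+1-\lambda$. ∎

### 2·2. *Ultraspherical polynomials*

Let $\mu$ be the distribution of one coordinate of a uniform point on the unit sphere in $\mathbb R^d$. Let $G_k$ be its orthogonal polynomials, scaled so that $G_k(1)=1$. Then $G_0=1$, $G_1(y)=y$ and $\int G_k^2\,d\mu=1/n_k$, where $n_k$ is the dimension of the space of spherical harmonics of degree $k$. In particular $n_1=d$. Counting polynomials of degree at most $L$ in $d$ variables gives

$$n_0+\cdots+n_L\le\binom{d+L}{L}. \tag{3}$$

Write $x_L$ for the largest zero of $G_L$. The zeros are symmetric about the origin, and $0=x_1<x_2<\cdots$ with limit 1. We use four classical facts (Schoenberg, 1942; Müller, 1966; Szegő, 1975).

(a) Let $\mathcal P$ be the set of polynomials whose coefficients in the basis $G_0,G_1,\ldots$ are nonnegative. It is closed under products. If $F\in\mathcal P$ and the $u_i$ are unit vectors, the matrix $\{F(u_i\cdot u_j)\}$ is positive semidefinite. As $F-\int F\,d\mu$ also lies in $\mathcal P$, we have for real $m_i$

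$$\sum_{i,j}m_im_jF(u_i\cdot u_j)\ge\Big(\sum_im_i\Big)^2\int F\,d\mu. \tag{4}$$

(b) Gaussian quadrature at the zeros of $G_L$ has positive weights and is exact for $\mu$ up to degree $2L-1$.

(c) Averaging a function on the sphere over $\{u':u\cdot u'=y\}$ multiplies each spherical harmonic of degree $k$ by $G_k(y)$. Moreover, $G_k(y)$ is the mean of $\{y+\mathrm i(1-y^2)^{1/2}\xi\}^k$, where $\xi$ is one coordinate of a uniform point on the unit sphere in $\mathbb R^{d-1}$.

(d) The number $x_L$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $a_0,\ldots,a_{L-2}>0$, where

$$a_k^2=\frac{(k+1)(k+d-2)}{(2k+d-2)(2k+d)}=\frac14\Big\{1-\frac{(d-3)^2-1}{(2k+d-1)^2-1}\Big\}.$$

Two estimates follow from (d). For fixed $k$ we have $a_k\sqrt d\to\sqrt{k+1}$ as $d\to\infty$, and these limits are the corresponding entries for the Hermite polynomials. Hence

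$$x_L\sqrt d\to z_L\qquad(L\text{ fixed},\ d\to\infty). \tag{5}$$

Next, for $d\ge4$ the $a_k$ are nondecreasing. Row sums bound the largest eigenvalue from above. The vector whose last $m$ coordinates are 1, and whose others are 0, bounds it from below. Thus $2(1-1/m)a_{L-m}\le x_L\le2a_{L-2}$ for $2\le m\le L$. Taking $m=\lceil\sqrt L\rceil$, we obtain

$$x_L\sim\frac{2\{L(L+d)\}^{1/2}}{2L+d}\qquad(L\to\infty,\ d\to\infty). \tag{6}$$

### 2·3. *A lower bound for every reversible chain*

The trace argument uses only the nonnegativity of the diagonal of $P$. The following lemma uses that of all its entries.

LEMMA 2·3·1. *For a chain of type $(d,r)$ and any symmetric positive semidefinite matrix $C=\{c_{ij}\}$ with nonnegative entries,*

$$\lambda\sum_i\pi_ic_{ii}\ge\sum_{i,j}\pi_i\pi_jc_{ij}(r\,g_i\cdot g_j-1). \tag{7}$$

*Proof.* By (2), every real function $h$ satisfies

$$\sum_{i,j}\pi_ip_{ij}h_ih_j\le(Eh)^2-r|E(hg)|^2+\lambda E(h^2)=\sum_{i,j}\pi_i\pi_jh_ih_j(1-r\,g_i\cdot g_j)+\lambda\sum_i\pi_ih_i^2.$$

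Write $C$ as a sum of matrices $hh^T$ and add the resulting inequalities. The left side becomes $\sum\pi_ip_{ij}c_{ij}$, which is nonnegative. ∎

The choice $c_{ij}=\delta_{ij}/\pi_i$ gives $(S+1)\lambda\ge K-1$, which is essentially (1). To remove the dependence on $S$, we let $c_{ij}$ depend on the angle between $g_i$ and $g_j$. The polynomial used for this is of the kind introduced for binary codes by McEliece *et al.* (1977) and for spherical codes by Kabatiansky & Levenshtein (1978). Inequality (4) is the basis of the linear programming method of Delsarte, Goethals & Seidel (1977).

THEOREM 2·3·1. *If $L\ge1$ and $Kx_{L+1}>1$, then*

$$\Lambda(d,r)\ge\big\{(Kx_{L+1})^{1/2}-1\big\}^2\Big/\binom{d+L}{L}. \tag{8}$$

*In particular, $\Lambda(d,r)>0$ whenever $r>1/d$.*

*Proof.* Put $x=x_{L+1}$ and $\theta=(Kx)^{-1/2}<1$, and define

$$R(y)=\sum_{k=0}^Ln_kG_k(x)G_k(y).$$

Since $x$ exceeds every zero of $G_1,\ldots,G_L$, all the coefficients are positive and $R\in\mathcal P$. By the Christoffel–Darboux formula, $(y-x)R(y)$ is a positive multiple of $G_{L+1}(y)$. It therefore belongs to $\mathcal P$ and is orthogonal to $R$. Consequently

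$$F(y)=(y-\theta x)R(y)^2=(1-\theta)xR(y)^2+(y-x)R(y)^2$$

satisfies

$$F\in\mathcal P,\qquad\int F\,d\mu=(1-\theta)x\int R^2d\mu. \tag{9}$$

Also, by the Cauchy–Schwarz inequality and (3),

$$R(1)^2\le\Big(\sum_{k=0}^Ln_k\Big)\sum_{k=0}^Ln_kG_k(x)^2\le\binom{d+L}{L}\int R^2d\mu. \tag{10}$$

Now take any chain of type $(d,r)$. The vectors $g_i$ may have very different lengths, and we discard the short ones. Let $J=\{i:|g_i|^2\ge\theta d\}$. For $i\in J$ put $u_i=g_i/|g_i|$ and $m_i=\pi_i|g_i|^2$. States outside $J$ contribute at most $\theta d$ to $\sum\pi_i|g_i|^2=d$, so that

$$W=\sum_{i\in J}m_i\ge(1-\theta)d. \tag{11}$$

Let $c_{ij}=|g_i||g_j|R(u_i\cdot u_j)^2$ for $i,j\in J$, and let $c_{ij}=0$ otherwise. These entries are nonnegative, and $C$ is positive semidefinite because $R^2\in\mathcal P$. For $i,j\in J$ we have $1/(|g_i||g_j|)\le1/(\theta d)=r\theta x$. Hence (7), followed by (4) and (9), gives

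$$\begin{aligned}\lambda WR(1)^2&\ge\sum_{i,j\in J}m_im_jR(u_i\cdot u_j)^2\Big(r\,u_i\cdot u_j-\frac1{|g_i||g_j|}\Big)\\&\ge r\sum_{i,j\in J}m_im_jF(u_i\cdot u_j)\\&\ge rW^2(1-\theta)x\int R^2d\mu.\end{aligned}$$

By (10) and (11), $\lambda\ge Kx(1-\theta)^2/\binom{d+L}{L}$, which is (8). The last assertion holds because $x_L\to1$ as $L\to\infty$. ∎

### 2·4. *Construction of chains with small loss*

Consider a chain on the sphere which moves from $u$ to $u'$ with density $1-K\,u\cdot u'$. It would have eigenvalue $-r$ on the linear functions and eigenvalue 0 on all higher harmonics. For $K>1$, however, this density takes negative values. We replace the signed distribution of $u\cdot u'$ by a probability distribution with the same first $2L-1$ moments.

THEOREM 2·4·1. *If $L\ge1$ and $Kx_L<1$, then*

$$\Lambda(d,r)\le\Big(b^2+\frac L{d-1}\Big)^L,\qquad\text{where}\quad b=\frac{x_L+Kx_{L+1}^2}{1-Kx_L}. \tag{12}$$

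*Proof.* Denote the bound by $B(r)$. By Theorem 2·1·1 we may assume that $B(r)<1$, and hence that $b<1$.

Define $\ell(F)=\int(1-Ky)F(y)\,d\mu(y)$. If $U$ is a polynomial of degree at most $L-1$, then quadrature with $L$ and $L+1$ nodes gives, respectively,

$$\Big|\int yU^2d\mu\Big|\le x_L\int U^2d\mu,\qquad\int y^2U^2d\mu\le x_{L+1}^2\int U^2d\mu.$$

It follows that

$$\ell(U^2)\ge(1-Kx_L)\int U^2d\mu,\qquad|\ell(yU^2)|\le b\,\ell(U^2). \tag{13}$$

Thus $\ell(UV)$ is an inner product on these polynomials, and the constant 1 has unit length. Define a self-adjoint operator $T$ on this space by $\ell\{(TU)V\}=\ell(yUV)$. By (13), its eigenvalues lie in $[-b,b]$. Let $\nu$ be its spectral measure at the vector 1. This is a probability distribution on at most $L$ points of $[-b,b]$.

We have $TU=yU$ when $U$ has degree at most $L-2$, so $T^j1=y^j$ for $j\le L-1$. Therefore, for $0\le j,k\le L-1$,

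$$\int y^{j+k}d\nu=\ell(y^jy^k),\qquad\int y^{j+k+1}d\nu=\ell\{(Ty^j)y^k\}=\ell(y^{j+k+1}).$$

Hence $\nu$ and $\ell$ agree on polynomials of degree at most $2L-1$. By orthogonality,

$$\int G_1\,d\nu=-r,\qquad\int G_k\,d\nu=0\quad(2\le k\le2L-1). \tag{14}$$

For $k\ge2L$ we use (c). The squared modulus of $y+\mathrm i(1-y^2)^{1/2}\xi$ is at most $\min(1,y^2+\xi^2)$. So $|G_k(y)|$ is at most the mean of $(y^2+\xi^2)^L$. The mean of $\xi^{2L}$ is

$$\frac{1\cdot3\cdots(2L-1)}{(d-1)(d+1)\cdots(d+2L-3)}\le\Big(\frac L{d-1}\Big)^L,$$

and Minkowski's inequality yields

$$|G_k(y)|\le B(r)\qquad(k\ge2L,\ |y|\le b). \tag{15}$$

A chain on the sphere is now defined as follows. From the point $u$,

(i) draw $y$ from $\nu$;

(ii) move to a uniformly distributed point $u'$ with $u\cdot u'=y$.

This chain is reversible for the uniform distribution. By (c), it acts on the harmonics of degree $k$ as multiplication by $\int G_k\,d\nu$. The harmonics are complete, so (14) and (15) show that every nonconstant square integrable function has lag-one autocorrelation at most $B(r)$. Every nonzero linear function has lag-one autocorrelation $-r$.

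It remains to make the chain finite. Carry out the construction with $r'>r$ in place of $r$, where $r'$ is so close to $r$ that $r'dx_L<1$ and $B(r')<1$. Partition the sphere into finitely many cells of positive measures $\pi_i$. Let $\pi_ip_{ij}$ be the stationary probability of a step from cell $i$ to cell $j$. Then $P$ is reversible, and its quadratic form is that of the spherical chain restricted to functions constant on cells. Hence $\lambda_1\le B(r')<1$, which also shows that $P$ is irreducible.

As the largest cell diameter tends to zero, the cell averages of the $d$ coordinate functions converge to those functions in mean square. For a fine enough partition, they therefore span a $d$-dimensional space of functions with mean zero on which the Rayleigh quotient of $P$ is at most $-r$. Thus $P$ is of type $(d,r)$, and $\Lambda(d,r)\le B(r')$. Let $r'$ decrease to $r$. ∎

The construction applies to a familiar problem. To sample the standard normal distribution in $\mathbb R^d$, update the direction by (i) and (ii), and draw the radius $\rho$ afresh at each step. This adds only the value 0 to the spectrum. The variance of every linear function is multiplied by $1-\{2r/(1+r)\}(E\rho)^2/d$, and $(E\rho)^2/d\to1$ as $d\to\infty$.

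### 2·5. *A comparison of the two bounds*

The hypotheses of Theorems 2·3·1 and 2·4·1 meet at the same thresholds $Kx_L=1$. This is what makes the bounds sharp in the following senses.

THEOREM 2·5·1. *Let $d\to\infty$, with $r$ depending on $d$, and write $\Lambda=\Lambda(d,r)$.*

(i) *If $rd\to K_0\in(1,\infty)$, then $d^{-1}\log(1/\Lambda)$ eventually lies between two positive constants depending only on $K_0$.*

(ii) *If $rd\to\infty$ and $r^2d\to0$, then*

$$\log(1/\Lambda)\sim\frac{\log(rd)}{2r^2d}.$$

(iii) *If $r\sqrt d\to c$, where $z_L<1/c<z_{L+1}$ for a fixed $L\ge1$, then $d^L\Lambda$ eventually lies between two positive constants depending only on $c$.*

*Proof.* (i) Take $L=\lfloor\alpha d\rfloor$ with $\alpha>0$ fixed. By (6), both $x_L$ and $x_{L+1}$ tend to $2\{\alpha(1+\alpha)\}^{1/2}/(1+2\alpha)$. This limit tends to 1 as $\alpha\to\infty$ and to 0 as $\alpha\to0$.

For large $\alpha$, the limit of $Kx_{L+1}$ exceeds 1, and (8) bounds $\Lambda$ below by a positive multiple of $2^{-(d+L)}$. For small $\alpha$, the limits of $Kx_L$ and $b^2+L/(d-1)$ are both less than $\frac12$, and (12) gives $\Lambda\le2^{-L}$ for large $d$.

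(ii) Put $M=d/(4K^2)=1/(4r^2d)$, so that $M\to\infty$ and $M/d\to0$. Fix $0<\epsilon<1$.

First take $L=\lceil(1+\epsilon)M\rceil$. By (6), $Kx_{L+1}\to(1+\epsilon)^{1/2}$. Then (8) gives

$$\log(1/\Lambda)\le L\log\{e(d+L)/L\}+O(1)=L\{2\log K+O(1)\}.$$

Next take $L=\lfloor(1-\epsilon)M\rfloor$. Now $Kx_L$ and $Kx_{L+1}$ tend to $(1-\epsilon)^{1/2}$. Hence $b^2+L/(d-1)=O(K^{-2})$, and (12) gives

$$\log(1/\Lambda)\ge L\{2\log K-O(1)\}.$$

Since $K\to\infty$, every limit point of $\log(1/\Lambda)/(2M\log K)$ lies in $[1-\epsilon,1+\epsilon]$. As $\epsilon$ is arbitrary, (ii) follows.

(iii) By (5), $Kx_L\to cz_L<1$ and $Kx_{L+1}\to cz_{L+1}>1$. Both (8) and (12) therefore apply with the same $L$. The first is at least a positive multiple of $d^{-L}$. In the second, $b=O(d^{-1/2})$, so the bound is $O(d^{-L})$. ∎

We have not determined the best constants in (i) and (iii), nor the order of $\Lambda$ at the boundary values $c=1/z_L$. The positions of the steps in (iii) are nevertheless exact, and they give a sharp count of the functions which can be improved.

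COROLLARY 2·5·1. *Let $D(r,\beta)$ be the supremum of the number of eigenvalues not exceeding $-r$, over finite irreducible reversible chains with $\lambda_1\le r^\beta$. If $\beta\le2$, then $D(r,\beta)=\infty$. If $2L<\beta<2L+2$ for an integer $L\ge1$, then*

$$D(r,\beta)\sim(z_{L+1}r)^{-2}\qquad(r\to0).$$

*Proof.* The first statement follows from the chain on $\{-1,1\}^d$ in Theorem 2·1·1. For the second, put $d=\lceil c^2/r^2\rceil$ and apply Theorem 2·5·1(iii).

If $c$ is slightly greater than $1/z_{L+1}$, then $\Lambda(d,r)$ has order $r^{2L}$. For small $r$ this exceeds $r^\beta$, so $D(r,\beta)<d$. If $c$ is slightly less than $1/z_{L+1}$, then $\Lambda(d,r)$ has order $r^{2L+2}$. For small $r$ this is less than $r^\beta$, so $D(r,\beta)\ge d$. ∎

As $\beta$ passes through the intervals $(2,4)$, $(4,6)$ and $(6,8)$, the limit of $r^2D(r,\beta)$ is successively $1$, $1/3$ and $1/(3+\sqrt6)$. Under Peskun's condition $\lambda_1\le0$, the corresponding count is only $\lfloor1/r\rfloor$.

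## 3. THE GREATEST GAIN WHEN NO LOSS IS ALLOWED

We now fix $\pi$ and a nonconstant $f$, and take $E(f)=0$ without loss of generality.

THEOREM 3·1. *Let $h$ minimize $E\{(f-h)^2\}+\max_ih_i^2$ subject to $E(h)=0$. Write $V$ for the minimum and put $c=\max_i|h_i|$. Among irreducible reversible chains with $\lambda_1\le0$, the least value of $v(f,\pi,P)$ is $2V-E(f^2)$. It is attained by*

$$p_{ij}=\pi_j(1-h_ih_j/c^2). \tag{16}$$

*Proof.* The pair $(h,c)$ minimizes $E\{(f-h)^2\}+c^2$ under the linear constraints $E(h)=0$ and $-c\le h_i\le c$. Here $c>0$, because a small positive multiple of $f$ does better than $h=0$. The Kuhn–Tucker conditions provide a constant $m$ and a function $w$ such that

$$f=h+m+w,\qquad E|w|=c,$$

where $w_i>0$ only if $h_i=c$, and $w_i<0$ only if $h_i=-c$. Hence $m=-E(w)$, $E(hw)=c^2$ and

$$E(fw)=\operatorname{var}(w)+c^2=V.$$

Suppose that $\lambda_1\le0$. By (2), the matrix with entries $\Delta_{ij}=1-p_{ij}/\pi_j$ is positive semidefinite. Its diagonal entries are at most 1, so $|\Delta_{ij}|\le1$ for all $i$ and $j$. Therefore

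$$E\{w(w-Pw)\}=\operatorname{var}(w)+\sum_{i,j}\pi_i\pi_j\Delta_{ij}w_iw_j\le\operatorname{var}(w)+(E|w|)^2=V.$$

Completing the square in each term of the expansion (2) gives

$$\tfrac12\{v(f,\pi,P)+E(f^2)\}\ge2E(fw)-E\{w(w-Pw)\}\ge V,$$

and both inequalities are equalities if $w-Pw=f$.

Finally, (16) is a reversible transition matrix. Apart from a simple eigenvalue 1, its only nonzero eigenvalue is $-E(h^2)/c^2$. It is therefore irreducible and has $\lambda_1\le0$. For this matrix, $w-Pw=w-E(w)+h=f$. ∎

The proof shows that $h$ is $f-m$ truncated at $\pm c$, which is the score function used by Huber (1964) for robust estimation of location. The optimum chain thus differs from independent sampling by a matrix of rank one, formed from a truncation of the integrand.
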